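# A curvilinear extrapolation method that converges R-superlinearly on every coercive real analytic function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartholomew-Biggs, Beddiaf and Christianson minimize a non-convex function $f$ by searching along a linearised implicit Euler approximation to the solution of

$$\frac{dx}{dt}=-\nabla f(x).$$

They prove that the gradients tend to zero if $f$ is bounded below and has a bounded Hessian. We modify their method so that it extrapolates along the unlinearised implicit Euler path, in a fractional power of the path parameter. The new method uses only $f$ and its first two derivatives, and needs no problem constants.

For any $C^2$ function that is bounded below, the gradient and the negative part of the Hessian tend to zero along the main iterates. Suppose that $f$ is also real analytic or semialgebraic, and has bounded level sets. Then, from every starting point, the iterates converge to a single second-order stationary point and come within $\epsilon$ of it in $O(\log\log(1/\epsilon))$ evaluations. This point may be non-isolated and arbitrarily degenerate. Arithmetic is assumed exact, and the constants depend on $f$ and the starting data.

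The order $\log\log(1/\epsilon)$ is optimal for deterministic methods. By contrast, the original search converges only sublinearly, from an open set of starting points, on a polynomial in two variables. So do trust region and cubic regularisation methods with exact subproblem solutions and a ratio test.

**Keywords:** Non-convex optimization, continuous steepest descent path, curvilinear search, extrapolation, singular Hessian, superlinear convergence, Puiseux series.

## 1 Introduction and overview of the paper

This paper is about the speed that a Newton-like method can attain when nothing is known about the Hessian at the point it approaches. We write $g$ and $G$ for the gradient and Hessian of $f:\mathbb R^n\to\mathbb R$. An *evaluation* is the calculation of $f$, $g$ and $G$ at one point.

The method Nimp1 of Bartholomew-Biggs, Beddiaf and Christianson [1] varies $\mu$ in the equation

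$$(G(x_k)+\mu I)\,p=-g(x_k) \tag{1}$$

until $x_k+p$ gives an acceptable decrease. Its distinctive feature is extrapolation towards smaller $\mu$. The main convergence result, Theorem 6.2 of [1], says that $g(x_k)\to0$ when $f$ is bounded below and $G$ is continuous and bounded. It gives no rate and does not show that $x_k$ has a limit. Saddle points are discussed under an extra assumption on the iterates. For the final rate, [1] appeals to the theory of Newton's method, which in its classical form needs a non-singular Hessian at the solution.

We show that a stronger form of extrapolation removes the need for non-singularity. Our main result, Theorem 6.6, includes the following statement.

> Let $f$ have bounded level sets, and be either real analytic, or $C^2$ and semialgebraic. From any starting point, Algorithm 2 with a dense list of centres (Section 4) produces iterates that converge to a point $x^*$ with $g(x^*)=0$ and $G(x^*)\succeq0$. There are constants $C$, $M$ and $\theta\in(0,1)$ such that $\|x_k-x^*\|\le C\theta^{2^k}$, and all but finitely many iterations use at most $M$ evaluations.

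Convergence therefore has R-order greater than one per evaluation, and not merely per iteration. For a $C^2$ semialgebraic function that is bounded below, the gradients decrease at the same rate even if $f$ has no minimizer.

The scope of these results should be made clear. They concern a modification of Nimp1, and Theorem 5.1 shows that Nimp1 itself cannot have this rate. They are asymptotic: $C$, $M$, $\theta$ and the length of the initial phase depend on the problem, and we do not estimate them. They also assume exact real arithmetic, including the extraction of roots. We report no computations and make no claim about practical efficiency.

Section 2 reviews earlier work. Section 3 describes the path that we follow, and Section 4 states the algorithm. Section 5 proves two lower bounds against which it can be compared. Section 6 contains the convergence proofs, and Section 7 gives our conclusions.

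## 2 Minimization methods and degenerate stationary points

Much recent work concerns bounds that hold uniformly over a class of functions. With a Lipschitz Hessian, cubic regularisation reaches $\|g\|\le\epsilon$ in $O(\epsilon^{-3/2})$ evaluations [19], and this is the best dimension-free order [5]. He and Zhang [14] obtain $\tilde O(\epsilon^{-4/3})$ with a second-order proximal method when the third derivative is also Lipschitz. Our question is different: we fix $f$ and ask for the rate as $\epsilon\to0$.

The known fast rates of this kind restrict the degeneracy of the limit.

- Quadratic convergence to non-isolated minima holds under a local error bound or an equivalent condition [20, 22].
- An analytic function always satisfies a Łojasiewicz inequality $|f-f(x^*)|^\kappa\le C\|g\|$ near $x^*$, for some $\kappa<1$. The resulting bound for cubic regularisation is superlinear for $\kappa<2/3$, linear for $\kappa=2/3$, and sublinear otherwise [23].
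- Adaptive gradient steps give a nearly linear local rate under fourth-order growth and accompanying regularity conditions [8].

Greater degeneracy can be handled with higher derivatives. Tensor methods converge superlinearly on uniformly convex functions if their order is high enough for the degree of uniform convexity [9]. Deflation restores the local quadratic convergence of Newton's method at singular solutions of polynomial systems, by repeatedly differentiating and enlarging the system [13, 16]. In both cases the order of derivatives required depends on the singularity.

We know of no earlier method using only first and second derivatives for which a superlinear rate has been proved on all coercive analytic functions. The same is true of coercive $C^2$ semialgebraic functions, which need not have third derivatives.

## 3 Implicit Euler paths

An implicit Euler step of duration $1/\mu$ for $dx/dt=-g(x)$, taken from a *centre* $z$, ends at a solution of

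$$g(x)+\mu(x-z)=0. \tag{2}$$

These solutions are the stationary points of

$$F_\mu(x)=f(x)+\tfrac12\mu\|x-z\|^2 .$$

Newton's iteration for (2) is

$$\mathcal N_\mu(y)=y-(G(y)+\mu I)^{-1}\nabla F_\mu(y).$$

With $z=x_k$, the point $\mathcal N_\mu(z)$ is exactly the trial point given by (1). Thus Nimp1 takes one Newton step on (2) and then moves the centre. We shall instead keep the centre and follow a solution $\xi(\mu)$ of (2) as $\mu\to0$.

When the limit is degenerate, Newton's iteration may be fast only within a distance of $\xi(\mu)$ that is a power of $\mu$. Predictions of the path must therefore be very accurate. Yet the path need not be smooth at $\mu=0$. For example, take

$$f(u,v)=(v-u^2)^2+u^8 \tag{3}$$

and $z=(1,0)$. Then (2) gives $8u^7=\mu(1-u-2uv)$, so that $u\sim(\mu/8)^{1/7}$. The remedy is to extrapolate in the variable $\mu^{1/q}$ for a suitable integer $q$.

The ingredients of this plan have a long history. Extrapolation along a path of minimizers goes back to Fiacco and McCormick [12]. The choice of a generic centre by Sard's theorem is the idea behind the homotopy methods of Chow, Mallet-Paret and Yorke [7]. The closest antecedent is the power series endgame of Morgan, Sommese and Wampler [18], which fits a fractional power series to samples of an analytic homotopy path near a singular end point. Fractional reparametrisation is also used for central paths in complementarity problems [21] and semidefinite optimization [2].

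Our contribution is a globally convergent minimization method built from these ideas, with a proof that it eventually squares $\mu$ at a bounded cost. The method is not told $q$, the size of the Newton region, or the range in which the series is valid.

## 4 A curvilinear extrapolation algorithm

We first need a safeguard. It is the interpolation phase of Nimp1, together with a negative curvature step of the kind studied by Moré and Sorensen [17].

**Algorithm 1** (safeguard). Given a function $F$, a point $y$ and a tolerance $\eta>0$, repeat the following.

1. Set $\gamma=\nabla F(y)$, $A=\nabla^2F(y)$ and $\lambda=\lambda_{\min}(A)$. If $\|\gamma\|\le\eta$ and $\lambda\ge-\eta$, return $y$.
2. If $\|\gamma\|>\eta$, let $p(\sigma)=-(A+\sigma I)^{-1}\gamma$. Try $\sigma=0$ if $\lambda>0$, and then $\sigma=2^i(1+|\lambda|)$ for $i=0,1,\dots$. Replace $y$ by the first trial point with $F(y+p)\le F(y)+\frac14\gamma^Tp$.
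3. Otherwise let $u$ be a unit eigenvector for $\lambda$. Try $y\pm tu$ for $t=1,\frac12,\frac14,\dots$. Replace $y$ by the first trial point whose value is at most $F(y)+\frac14\lambda t^2$.

The main algorithm takes its centres from a list $z_1,z_2,\dots$ fixed in advance. Here $z_1$ is the starting point, and we require $\|z_j-z_1\|\le j$. Two choices are of interest.

- The *constant list* has $z_j=z_1$ for all $j$.
- A *dense list* contains every rational point of some non-empty open set $Z$ infinitely often. The set $Z$ may be an arbitrarily small ball about $z_1$, or all of $\mathbb R^n$. The growth restriction can be met by padding the list with copies of $z_1$.

Let $b_k$ be a point with the least value of $f$ among $z_1,\dots,z_k$, and put $f_Z=\inf_j f(z_j)$. We call $x$ *$(k,\mu,\ell)$-acceptable* if, with centre $z_\ell$,

$$\|\nabla F_\mu(x)\|\le\mu^\ell,\qquad \nabla^2F_\mu(x)\succeq-\mu^\ell I,\qquad F_\mu(x)\le F_\mu(b_k)+\frac1k. \tag{4}$$

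The single integer $\ell$ controls the centre, the accuracy, the degree of extrapolation and the number of Newton steps. We write $\mathcal N_\mu^\ell$ for $\ell$ successive Newton steps.

**Algorithm 2.** Set $\mu_1=\frac14$ and $\ell_1=1$. Obtain $x_1$ by applying Algorithm 1 to $F_{\mu_1}$, with centre and initial point $z_1$ and tolerance $\mu_1$. Repeat the following for $k=1,2,\dots$.

1. Put $\mu=\mu_k$, $\ell=\ell_k$ and $z=z_\ell$. Calculate $f(z_{k+1})$ and hence $b_{k+1}$.
2. *(Sample.)* For $j=0,\dots,\ell$, set $\nu_j=\mu+j\mu^{\ell+1}$ and $y_j=\mathcal N_{\nu_j}^\ell(x_k)$.
3. *(Extrapolate and correct.)* For $q=1,\dots,\ell$, let $P_q$ be the vector polynomial of degree at most $\ell$ with $P_q(\nu_j^{1/q})=\nu_j(y_j-z)$ for all $j$. Set
$$\hat x_q=z+\mu^{-2}P_q(\mu^{2/q}),\qquad \tilde x_q=\mathcal N_{\mu^2}^\ell(\hat x_q).$$
4. *(Success.)* Suppose some $\tilde x_q$ is $(k+1,\mu^2,\ell)$-acceptable and satisfies
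$$\|\tilde x_q-x_k\|\le\mu^{1/\ell}(1+\|\tilde x_q\|)(1+\|x_k\|). \tag{5}$$
Take the first such point as $x_{k+1}$, and set $\mu_{k+1}=\mu^2$ and $\ell_{k+1}=\ell$.
5. *(Restart.)* Otherwise set $\mu_{k+1}=\mu/2$ and $\ell_{k+1}=\ell+1$. Obtain $x_{k+1}$ by applying Algorithm 1 to $F_{\mu_{k+1}}$ with centre $z_{\ell+1}$ and tolerance $\mu_{k+1}^{\ell+1}$. Start from whichever of $x_k$ and $b_{k+1}$ gives this function the lower value.

If a Newton matrix is singular, every trial point that depends on it is discarded. A successful iteration uses at most $2\ell(\ell+1)+1$ evaluations, each with at most one eigenvalue decomposition. By construction, $x_k$ is $(k,\mu_k,\ell_k)$-acceptable, and

$$\ell_k\le k,\qquad \mu_k\le2^{-k-1}. \tag{6}$$

## 5 Two limits on the rate of convergence

We first show that no way of choosing $\mu$ in (1) gives a fast rate on all polynomials, if the usual decrease test is imposed. Fix $\alpha\in(0,1)$. Consider any iteration $x_{k+1}=x_k+p$ in which each step is zero or satisfies

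$$(G+\mu I)p=-g,\qquad \mu\ge0,\qquad G+\mu I\succeq0,\qquad f(x_k)-f(x_{k+1})\ge-\alpha g^Tp. \tag{7}$$

This covers Nimp1 and the version of Higham's method [15] given in [1]. It also covers trust region and cubic regularisation methods [6, 19] that solve their subproblems exactly and require a fixed positive fraction of the predicted decrease. In both of these, the predicted decrease is at least $-\frac12g^Tp$.

**Theorem 5.1:** For the polynomial (3), whose only stationary point is the origin, there is a non-empty open set of starting points from which every iteration satisfying (7) has

$$\|x_k\|\ge c/k,\qquad \|g(x_k)\|\ge(c/k)^7\qquad\text{for all }k.$$

Here $c>0$ depends only on $\alpha$ and the starting point.

*Proof.* Put $r=v-u^2$ and $J=(-2u,1)^T$. Then

$$g=(8u^7-4ur,\;2r)^T,\qquad G=2JJ^T+\operatorname{diag}(56u^6-4r,\,0).$$

Let $B=5460/\alpha$ and $\psi=|u|-Bf^{1/4}$. Start in the open set where $f<(4B)^{-8}$ and $\psi>0$. This set contains $(t,t^2)$ for small $t>0$. Since $f$ never increases, every iterate has $f\le1$ and $|u|\le1/(4B)$.

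Consider a non-zero step $p=(p_1,p_2)$, and mark new values by a plus sign. Both ends have $|u|\le1$ and $|v|\le2$, so $\|p\|\le5$. Also

$$\|g\|\le14\sqrt f,\qquad G\succeq-4\sqrt f\,I,\qquad \|G\|\le70.$$

From $\mu\|p\|^2=-g^Tp-p^TGp$ we obtain $\mu\|p\|\le34\sqrt f$. The second row of the linear system in (7) gives $r+J^Tp=-\mu p_2/2$, and so

$$r^+=r+J^Tp-p_1^2=-\mu p_2/2-p_1^2 .$$

Since $|r^+|\le\sqrt f$, it follows that $p_1^2\le18\sqrt f$. Hence

$$(1+\mu)|p_1|\le39f^{1/4}. \tag{8}$$

Suppose first that $r^2\ge u^8$. Then $\|g\|^2\ge2f$. As $G+\mu I\succeq0$, we have $-g^Tp\ge\|g\|^2/(70+\mu)$, and so $f-f^+\ge\alpha f/(35(1+\mu))$. Concavity of the fourth root and (8) give

$$f^{1/4}-(f^+)^{1/4}\ge\frac{\alpha f^{1/4}}{140(1+\mu)}\ge\frac{|p_1|}{B}.$$

Thus $\psi^+\ge\psi$.

Suppose instead that $r^2<u^8$. Then $f^{1/4}\le2u^2$, so $\psi\ge|u|/2$. By (8), $\psi^+\ge\psi-78u^2\ge\psi-312\psi^2$.

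We always have $312\psi\le\frac12$. In either case, therefore, $\psi>0$ implies $\psi^+>0$ and $1/\psi^+\le1/\psi+624$. This proves $|u_k|\ge\psi_k\ge c/k$. Finally, $(1,2u)\,g=8u^7$ gives $\|g\|\ge|u|^7$. ∎

The next result shows that the order $\log\log(1/\epsilon)$ cannot be improved, even for well-conditioned functions of one variable. It adapts the perturbation argument used for root-finding by Brent, Winograd and Wolfe [4].

**Theorem 5.2:** Let a deterministic method choose each evaluation point $t_m\in\mathbb R$ from the values of $f,f',f''$ at the earlier points. There is a real analytic $f$ with $\frac12\le f''\le\frac32$ whose minimizer $t^*$ satisfies $|t_m-t^*|\ge2^{-8^m}$ for all $m\ge1$.

*Proof.* Put $\delta_m=2^{-8^m}$ and $f_0(t)=t^2/2$. Suppose that $f_m$ has been constructed with $\frac12\le f_m''\le\frac32$. Let $s_m$ be its minimizer and let $t_1,\dots,t_{m+1}$ be the first points that the method chooses on $f_m$. Assume inductively that $|s_m-t_i|\ge\delta_i$ for $i\le m$. Define

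$$\omega_m(t)=\tanh(t-s_m)\prod_{i=1}^m\tanh^3(t-t_i),\qquad f_{m+1}=f_m+\eta_m\omega_m,$$

where $\eta_m\omega_m'(s_m)=\pm2\delta_{m+1}$. The information at $t_1,\dots,t_m$ is unchanged, so the method still chooses $t_1,\dots,t_{m+1}$.

We have $|\eta_0|=2^{-7}$. For $m\ge1$,

$$|\omega_m'(s_m)|\ge\prod_{i\le m}(\delta_i/2)^3\ge\delta_m^4,$$

so $|\eta_m|\le2\delta_m^4$. On the strip $|\operatorname{Im}t|\le\pi/4$ we have $|\omega_m|\le1$, and Cauchy's estimate gives $|\omega_m''|\le4$ on $\mathbb R$. The bounds on $|\eta_m|$ sum to less than $2^{-6}$. Hence $\frac12\le f_{m+1}''\le\frac32$.

The minimizer therefore moves by between $\frac43\delta_{m+1}$ and $4\delta_{m+1}$. Choose the sign of $\eta_m$ so that it moves away from $t_{m+1}$. For $i\le m+1$ we then have

$$|s_{m+1}-t_i|\ge\tfrac43\delta_i-4\sum_{j>i}\delta_j\ge\delta_i,$$

which completes the induction.

The perturbations sum uniformly on the strip. So $f=\lim f_m$ is analytic, obeys the stated bounds and has minimizer $\lim s_m$. It agrees with $f_m$ to second order at $t_1,\dots,t_m$, and hence generates the same evaluation points. ∎

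## 6 Convergence of Algorithm 2

**Assumption 1:** The function $f$ is twice continuously differentiable on $\mathbb R^n$, and $f_{\rm low}=\inf f$ is finite.

Our first result is elementary. It gives the conclusion of [1, Theorem 6.2] for the main iterates of Algorithm 2, with no bound on the Hessian. It also excludes strict saddles as limit points, with no assumption on the iterates.

**Theorem 6.1:** Under Assumption 1, and for any list of centres, every iteration of Algorithm 2 terminates. There is a constant $C$ such that

$$\|g(x_k)\|\le C\sqrt{\mu_k},\qquad G(x_k)\succeq-2\mu_kI,\qquad \limsup_{k\to\infty} f(x_k)\le f_Z .$$

*Proof.* We first show that Algorithm 1 terminates on $F=F_\mu$. Its iterates stay in a compact level set of $F$. For $\sigma\ge1+|\lambda|$ we have $\|p(\sigma)\|\le\|\gamma\|$. So these trial points, and those of step 3, lie in a fixed closed ball. On this ball $\|\nabla^2F\|$ is bounded by some $\Lambda$, and $\nabla^2F$ has a modulus of continuity $\omega$.

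If such a $\sigma$ is at least $2\Lambda$, then $-\gamma^Tp\ge\Lambda\|p\|^2$, and Taylor's theorem shows that the test in step 2 is passed. The accepted $\sigma$ is therefore at most $1+4\Lambda$, and $F$ falls by at least $\eta^2/(4(1+5\Lambda))$. This is the argument of [1].

In step 3, the mean of $F(y\pm tu)$ is at most $F(y)+\frac12(\lambda+\omega(t))t^2$. The test is passed once $\omega(t)\le\eta/2$, so this decrease is also bounded away from zero. Since $F$ is bounded below, Algorithm 1 terminates.

Next, $\|b_k-z_{\ell_k}\|\le2k$. By (4) and (6),

$$F_{\mu_k}(x_k)\le c_k:=f(b_k)+k^22^{-k}+1/k,\qquad c_k\to f_Z. \tag{9}$$

Hence $\mu_k\|x_k-z_{\ell_k}\|\le\sqrt{2\mu_k(c_k-f_{\rm low})}$. The three conclusions follow from this bound, (4) and (9). ∎

To obtain a rate we need some structure in $f$. Call a set *definable* if it is globally subanalytic, and call a map definable if its graph is. We use the following standard facts [3, 10, 11].

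- **(D1)** Semialgebraic sets are definable. So is the restriction to a bounded ball of a real analytic function on $\mathbb R^n$. Any set obtained from definable sets by finitely many logical operations and quantifiers over the reals is definable. In particular, derivatives, infima and suprema preserve definability.
- **(D2)** Every definable set has a finite cylindrical cell decomposition. In particular, it is a Borel set, and it is nowhere dense if it has measure zero. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(D3)** For small $\mu>0$, a definable function $\varphi(\mu)$ is given by a convergent Laurent series in $\mu^{1/q}$, for some integer $q\ge1$, with finitely many negative powers.

By (D3), there is an integer $N$ such that $|\varphi(\mu)|\le\mu^{-N}$ for small $\mu$. We can also arrange that $\varphi(\mu)>\mu^N$ if $\varphi$ is positive, and that $|\varphi(\mu)|\le\mu^{1/N}$ if $\varphi$ tends to zero.

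**Assumption 2:** There is a number $c>f_Z$ with the following property. If $L=\{x:f(x)\le c\}$ and $K=\{x:\operatorname{dist}(x,L)\le1\}$, then the restriction of $f$ to some open set $\Omega\supseteq K$ is definable.

This holds for every semialgebraic $f$, with $\Omega=\mathbb R^n$. It also holds if $f$ is real analytic and $L$ is bounded, with $\Omega$ a large ball.

Assumptions 1 and 2 are in force for the rest of this section. Call a centre $z$ *regular* if, for all sufficiently small $\mu>0$, the matrix $G(x)+\mu I$ is non-singular at every solution $x\in\Omega$ of (2). This places no restriction on the Hessian at $\mu=0$.

**Lemma 6.2:** The centres that are not regular form a nowhere dense set of measure zero.

*Proof.* Let $E$ be the set of pairs $(z,\mu)$, with $\mu>0$, for which (2) has a solution in $\Omega$ where $G+\mu I$ is singular. This set is definable. For fixed $\mu$, its section is the set of critical values of the $C^1$ map $x\mapsto x+g(x)/\mu$ from $\Omega$ to $\mathbb R^n$. By Sard's theorem, this section has measure zero.

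By Fubini's theorem, $\{\mu:(z,\mu)\in E\}$ has measure zero for almost every $z$. It is then finite by (D2), so $z$ is regular. The set of remaining centres is definable and null, and hence nowhere dense. ∎

Now fix a regular centre $z$, and put

$$S_\mu=\{x:\ F_\mu(x)\le c,\ \nabla F_\mu(x)=0\}.$$

**Lemma 6.3:** There are $\bar\mu\in(0,\frac14]$, positive integers $q_*$ and $N$, and finitely many definable curves $\xi:(0,\bar\mu)\to\mathbb R^n$, called branches, with the following properties.

(a) For $0<\mu<\bar\mu$, the set $S_\mu$ consists of the points $\xi(\mu)$. Each branch is a convergent Laurent series in $\mu^{1/q_*}$, and $w(s)=s^{q_*}(\xi(s^{q_*})-z)$ extends holomorphically to a neighbourhood of $s=0$.

(b) On each branch, the norms of $\xi'(\mu)$, of $\nabla^2F_\mu(\xi(\mu))$ and of its inverse are at most $\mu^{-N}$. Moreover

$$\|G(y)-G(\xi(\mu))\|\le\mu^{-N}\|y-\xi(\mu)\|^{1/N}\qquad\text{if }\|y-\xi(\mu)\|\le1. \tag{10}$$

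(c) For every positive integer $d$ there is an integer $d'$ such that, for all small $\mu$,

$$F_\mu(x)\le c\ \text{ and }\ \|\nabla F_\mu(x)\|\le\mu^{d'}\quad\Longrightarrow\quad\operatorname{dist}(x,S_\mu)<\mu^d .$$

*Proof.* (a) For small $\mu$, the set $S_\mu$ contains a global minimizer of $F_\mu$, because $c>f_Z$. It is compact, and it is discrete by regularity. So it is finite.

Decompose $\{(\mu,x):x\in S_\mu\}$ into cells, with $\mu$ as first coordinate. Over a small interval $(0,\bar\mu)$ the cells have finite fibres, so they are graphs of continuous definable curves. Apply (D3) to their components, taking a common denominator $q_*$ and reducing $\bar\mu$. The inequality $F_\mu(\xi(\mu))\le c$ gives

$$\|\xi(\mu)-z\|\le\sqrt{2(c-f_{\rm low})/\mu}. \tag{11}$$

Thus $w(s)\to0$ as $s\downarrow0$, and the series for $w$ has no negative powers.

(b) The three norms are definable functions of $\mu$, so their bounds follow from (D3).

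For (10), apply (D3) to $\max\{\|G(x)\|:x\in K,\ \|x\|\le1/\mu\}$. This shows that $G$ grows at most polynomially on $K$. For some integer $m$, therefore, $H(x)=G(x)/(1+\|x\|^2)^m$ is continuous on the closed set $K$ and vanishes at infinity. It is consequently bounded and uniformly continuous on $K$.

The modulus of continuity of $H$ is definable and tends to zero. By (D3) it is at most $Ct^\beta$ on $(0,1]$, for some $\beta\in(0,1]$. Multiplying back by the weight gives

$$\|G(y)-G(x)\|\le C'(1+\|x\|^2)^m\|y-x\|^\beta\qquad(x\in L,\ \|y-x\|\le1).$$

Together with (11), this proves (10) after $N$ is increased.

(c) Let $\varphi(\mu)$ be the minimum of $\|\nabla F_\mu\|$ over the compact set where $F_\mu\le c$ and $\operatorname{dist}(x,S_\mu)\ge\mu^d$. Put $\varphi(\mu)=1$ if this set is empty. Then $\varphi$ is positive and definable, so $\varphi(\mu)>\mu^{d'}$ for some $d'$ and all small $\mu$. ∎

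Define

$$a=2N(2N+1),\qquad \tau=1+\frac1{2N}.$$

**Lemma 6.4:** Let $\xi$ be a branch, let $0<\nu<\bar\mu$, and suppose $e=\|y-\xi(\nu)\|\le\nu^a$. Then $\nabla^2F_\nu(y)$ has the same inertia as $\nabla^2F_\nu(\xi(\nu))$, and its eigenvalues have modulus at least $\nu^N/2$. Furthermore, for every $\ell\ge1$,

$$\|\nabla F_\nu(y)\|\le2\nu^{-N}e,\qquad \|\mathcal N_\nu^\ell(y)-\xi(\nu)\|\le e^{\tau^\ell}.$$

*Proof.* Write $\xi$ for $\xi(\nu)$. We have $e^{1/(2N)}\le\nu^{2N+1}\le\nu^{2N}/4$. By (10), on the segment from $\xi$ to $y$, the matrix $G$ differs from $G(\xi)$ by at most

$$\nu^{-N}e^{1/N}\le\tfrac14\nu^Ne^{1/(2N)}\le\tfrac14\nu^N .$$

The claims about eigenvalues follow from Lemma 6.3(b) and Weyl's inequality. Integrating the Hessian along the segment gives the gradient bound. Finally,

$$\mathcal N_\nu(y)-\xi=\nabla^2F_\nu(y)^{-1}\int_0^1\big[G(y)-G(\xi+t(y-\xi))\big](y-\xi)\,dt .$$

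The norm of this vector is at most $2\nu^{-N}\cdot\frac12\nu^Ne^{1/(2N)}\cdot e=e^\tau$. Since $e^\tau\le e$, the estimate can be repeated. ∎

The central step is to show that extrapolation succeeds once $\ell$ is large, however small $\mu$ has become.

**Lemma 6.5:** For each regular centre $z$ there is an integer $\bar\ell$ such that every iteration with $z_{\ell_k}=z$ and $\ell_k\ge\bar\ell$ is successful.

*Proof.* Write $\ell=\ell_k$ and $\mu=\mu_k$. By (6), a large $\ell$ forces $k$ to be large and $\mu$ to be small, and $(\ell+1)\mu\le1$. Each assertion below holds when $\ell$ exceeds a threshold depending only on $f$, $c$, $z$ and the list. The only property of $x_k$ that we use is its acceptability.

*Step 1: the current point is close to a branch of minimizers.* By (9), $F_\mu(x_k)\le c$. The first test in (4) and Lemma 6.3(c) give a branch $\xi$ with

$$\|x_k-\xi(\mu)\|\le\mu^{a+1}. \tag{12}$$

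By Lemma 6.4, the eigenvalues of $\nabla^2F_\mu(x_k)$ have modulus at least $\mu^N/2>\mu^\ell$. The second test in (4) shows that they are positive. So $\nabla^2F_\nu(\xi(\nu))$ is positive definite at $\nu=\mu$. By continuity and non-singularity, it is positive definite for all $\nu\in(0,\bar\mu)$.

Let $V(\nu)=F_\nu(\xi(\nu))$. Then $V'(\nu)=\frac12\|\xi(\nu)-z\|^2\ge0$ and $V\ge f_{\rm low}$, so $V(0+)$ exists. By Lemma 6.4, $F_\mu$ is convex on the segment from $\xi(\mu)$ to $x_k$. Therefore

$$V(0+)\le V(\mu)\le F_\mu(x_k)\le c_k .$$

There are finitely many branches, and $c_k\to f_Z$. For large $k$ this excludes every branch with $V(0+)>f_Z$. By (D3) there is a $\beta>0$, common to the remaining branches, such that

$$V(\nu)\le f_Z+\nu^\beta\qquad\text{for small }\nu. \tag{13}$$

*Step 2: all the samples approximate this branch.* We have $\mu\le\nu_j\le\mu+\mu^\ell\le2\mu<\bar\mu$. By (12) and the bound on $\xi'$,

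$$\|x_k-\xi(\nu_j)\|\le\mu^{a+1}+\mu^{\ell-N}\le\mu^a\le\nu_j^a .$$

Lemma 6.4 shows that each $y_j$ is defined, and that

$$\|y_j-\xi(\nu_j)\|\le\mu^{a\tau^\ell}. \tag{14}$$

*Step 3: one prediction lands in the Newton region.* Take $q=q_*$, which is among the values tried once $\ell\ge q_*$. Put $s_j=\nu_j^{1/q}$ and $s_+=\mu^{2/q}$. Then

$$0<s_+<s_j\le\min\{1,\,2\mu^{1/q}\}.$$

Choose $R$ and $W$ so that, for every branch, $w$ is holomorphic with $\|w\|\le W$ on $|s|\le2R$. Cauchy's estimate gives $\|w^{(\ell+1)}(s)\|/(\ell+1)!\le WR^{-\ell-1}$ for $|s|\le R$.

Let $P$ be the polynomial of degree at most $\ell$ that interpolates the exact values $w(s_j)$. The Hermite–Genocchi form of the interpolation remainder yields

$$\|P(s_+)-w(s_+)\|\le W\big(2\mu^{1/q}/R\big)^{\ell+1}\le W\mu^{(\ell+1)/(2q)} .$$

The derivative of $\nu^{1/q}$ is at least $1/q$ on $(0,1]$. So distinct nodes $s_j$ differ by at least $\mu^{\ell+1}/q\ge\mu^{\ell+2}$. The absolute values of the Lagrange basis polynomials at $s_+$ therefore sum to at most

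$$(\ell+1)\mu^{-\ell(\ell+2)}\le\mu^{-(\ell+1)^2}.$$

By (14), the data defining $P_q$ and $P$ differ by at most $\mu^{a\tau^\ell}$. Since $w(s_+)=\mu^2(\xi(\mu^2)-z)$, we obtain

$$\|\hat x_q-\xi(\mu^2)\|\le W\mu^{(\ell+1)/(2q)-2}+\mu^{a\tau^\ell-(\ell+1)^2-2}.$$

Both exponents tend to infinity with $\ell$, so the right-hand side is at most $\mu^{2a}$ for large $\ell$. Writing $\mu_+=\mu^2$, Lemma 6.4 now gives

$$\|\tilde x_q-\xi(\mu_+)\|\le\mu_+^{a\tau^\ell}. \tag{15}$$

*Step 4: the corrected point passes the tests.* By Lemma 6.4 and (15),

$$\|\nabla F_{\mu_+}(\tilde x_q)\|\le2\mu_+^{a\tau^\ell-N}\le\mu_+^\ell .$$

By Step 1 and Lemma 6.4, $\nabla^2F_{\mu_+}$ is positive definite on the segment from $\xi(\mu_+)$ to $\tilde x_q$. The first two tests in (4) therefore hold. Convexity on this segment, with (13) and (6), gives

$$F_{\mu_+}(\tilde x_q)\le V(\mu_+)+\mu_+\le f_Z+\mu_+^\beta+\mu_+\le f_Z+\frac1{k+1}.$$

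Since $f_Z\le F_{\mu_+}(b_{k+1})$, the third test holds.

It remains to check (5). Put

$$\chi=\frac{\|\tilde x_q-x_k\|}{(1+\|\tilde x_q\|)(1+\|x_k\|)}.$$

If the series for $\xi$ has no negative powers, then (12) and (15) give $\chi\le\|\tilde x_q-x_k\|\le C\mu^{1/q}$. Otherwise $\|\xi(\nu)\|$ is at least a positive multiple of $\nu^{-1/q}$ for small $\nu$, and

$$\chi\le\frac1{1+\|x_k\|}+\frac1{1+\|\tilde x_q\|}\le C\mu^{1/q}.$$

In both cases $C$ is independent of $k$ and $\ell$. Hence $\chi\le\mu^{1/\ell}$ once $\ell\ge2q$ and $\mu$ is small. At least one trial point thus passes every test, and the iteration is successful. ∎

**Theorem 6.6:** Let Assumptions 1 and 2 hold. Run Algorithm 2 either with a dense list and any starting point, or with the constant list and a starting point outside the exceptional set of Lemma 6.2. Then there are constants $C$, $M$ and $\theta\in(0,1)$, depending on $f$ and the list, for which the following hold.

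(i) Only finitely many restarts occur, and every iteration after the last restart uses at most $M$ evaluations.

(ii) For all $k$,
$$\|g(x_k)\|\le C\theta^{2^k},\qquad G(x_k)\succeq-C\theta^{2^k}I .$$

(iii) If the level set $L$ is bounded, then $x_k$ converges to a point $x^*$, and
$$\|x_k-x^*\|\le C\theta^{2^k},\qquad g(x^*)=0,\qquad G(x^*)\succeq0,\qquad f(x^*)\le f_Z .$$
If, in addition, the list is dense and $Z$ contains a global minimizer of $f$, then $x^*$ is a global minimizer.

Consequently $O(\log\log(1/\epsilon))$ evaluations suffice, as $\epsilon\to0$, to obtain $\|g(x_k)\|\le\epsilon$ and $G(x_k)\succeq-\epsilon I$. In case (iii) they also suffice to obtain $\|x_k-x^*\|\le\epsilon$.

*Proof.* In either case some regular centre $z$ occurs infinitely often in the list. For a dense list this follows from Lemma 6.2, because a nowhere dense set cannot contain all the rational points of $Z$.

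Choose $\ell'\ge\bar\ell$ with $z_{\ell'}=z$. Each restart increases $\ell_k$ by exactly one. By Lemma 6.5, no restart occurs while $\ell_k=\ell'$. So $\ell_k$ has a final value $\ell\le\ell'$, reached at some iteration $k_0$. This proves (i), with $M=2\ell(\ell+1)+1$.

For $k\ge k_0$ we have $\mu_{k+1}=\mu_k^2$. Hence $\mu_k^{1/(2\ell)}=\theta^{2^k}$ for some $\theta\in(0,1)$, and (ii) follows from Theorem 6.1.

If $L$ is bounded, then (9) shows that the iterates are bounded. Test (5) gives $\|x_{k+1}-x_k\|\le C\theta^{2^k}$ for $k\ge k_0$. Since

$$\sum_{j\ge k}\theta^{2^j}\le\frac{\theta^{2^k}}{1-\theta},$$

the iterates converge at the stated rate. The properties of $x^*$ follow from Theorem 6.1 and continuity. If $Z$ contains a global minimizer, then $f_Z=f_{\rm low}$, which gives the last claim in (iii).

Finally, the iterations before $k_0$ use finitely many evaluations, by Theorem 6.1. That number does not depend on $\epsilon$, so the evaluation bound follows. ∎

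**Note.** The claim about global minimizers comes from sampling $f$ on a dense set. With $Z=\mathbb R^n$ it applies to every coercive analytic function, but the initial phase may then be as long as an exhaustive search. For a small set $Z$, or for the constant list, we prove only that $x^*$ satisfies the second-order necessary conditions. It could be a degenerate saddle.

## 7 Conclusions

Searches along the linearised path (1), under the usual decrease test, can need a number of iterations that grows as a power of $1/\epsilon$ on a fixed polynomial in two variables. Extrapolation along the implicit Euler path, in a fractional power of its parameter, needs only $O(\log\log(1/\epsilon))$ evaluations. This holds for every coercive function that is real analytic, or $C^2$ and semialgebraic. It is the order that Newton's method attains at a non-singular minimum, and no deterministic method has a better order on the whole class.

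Two questions remain. The R-order per evaluation that we prove is $2^{1/M}$, which depends on the problem, and we do not know whether a single order greater than one can serve for all analytic functions. Also, the closely spaced samples in Algorithm 2 were chosen to keep the proof short and would be unsuitable in fixed precision. A practical version would probably reuse well-separated points from earlier iterations, and would need its own analysis.
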